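# Error Exponents of Normal Scores and Ranks in Multivariate Gaussian Copula Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian copula model, the normal-score correlation matrix agrees to second order with the oracle sample correlation matrix of the latent data. The known error bound is of constant size at exponentially small probabilities. We ask whether unknown margins cost anything on that scale. First, we show that the two matrices have *exactly* the same large deviation rate function within relative operator-norm distance $1/(4\kappa)$ of the truth, where $\kappa$ is a condition number. This radius does not depend on the dimension and is optimal up to a factor $\log^2\kappa$. Second, we give a principal-minor criterion under which normal margins are least favourable at fixed alternatives, so that the ranks retain the oracle's testing exponents. In every dimension it covers all pairs of matrices with condition number at most two, and all circulant pairs. Third, we show that normal margins are not least favourable in general. Failure first occurs in dimension three, at relative distance of exact order $\kappa^{-1/4}$. The loss is unbounded: the oracle's exponent can be arbitrarily large while that of every procedure based on the observed data is arbitrarily small.

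## 1 Introduction

We observe $n$ independent copies of a vector $X\in\mathbb R^p$ with unknown continuous marginal distribution functions $F_1,\dots,F_p$, and assume that

$$Z=\big(\Phi^{-1}F_1(X_1),\dots,\Phi^{-1}F_p(X_p)\big)^\top\sim N(0,\Sigma) \tag{1}$$

for a positive definite correlation matrix $\Sigma$. The normal-score matrix $\widehat\Sigma^{\rm NS}$ is the sample correlation matrix obtained after each rank $r$ is replaced by $\Phi^{-1}(r/(n+1))$. Its benchmark is the oracle $\widehat R^G$, the Pearson correlation matrix of the unobserved copies of $Z$.

At distance $n^{-1/2}$ from the truth, the oracle has no advantage. Normal scores are efficient in the unrestricted model, and normal margins are least favourable (Klaassen & Wellner, 1997; Hoff et al., 2014; Segers et al., 2014). Anonymous (2026) proves a nonasymptotic comparison: with probability at least $1-Ce^{-t}$,

$$\|\widehat\Sigma^{\rm NS}-\widehat R^G\|_{\max}\le C\,\frac{\log p+t+\log\log n}{n}. \tag{2}$$

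The error exponents of tests and confidence sets are decided by events with $t$ proportional to $n$, where the right side of (2) no longer vanishes. The classical large deviation theory of ranks evaluates exponents under a null hypothesis that makes the ranks uniform (Woodworth, 1970; Hájek, 1974). Sharp large deviations are known for Pearson's coefficient (Truong & Zani, 2019). We know of no published comparison of the exponents of ranks and oracle under a dependent multivariate Gaussian copula.

One might expect the remainder in (2) to change the exponent by a small amount. Theorem 2.1 shows that it does not change it at all, on a neighbourhood of $\Sigma$ whose operator-norm radius is independent of $p$. Outside this neighbourhood normal scores can lose, but the ranks often still carry the full exponent (Theorem 2.5).

They do not always carry it. Theorem 2.7 exhibits two trivariate Gaussian copulas that are nearly mutually singular under every choice of normal margins, yet nearly identical under suitable non-normal margins. The least favourable property of normal margins is therefore false as a global statement.

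The proofs use three ideas.

- For normal scores, we carry out the conditional decomposition of Anonymous (2026, Proposition 3.2) under an arbitrary law. The Brascamp–Lieb inequality replaces the union bound over entries, and this gives the operator norm.
- For ranks, we adapt Barthe's (1998) transport proof of the Brascamp–Lieb inequality. A matrix-weighted average of two quantile maps has a Jacobian whose coefficients are principal minors.
- For the counterexample, we replace a linear change of margins by a staircase, which has nearly the same values but zero slope on most of the line.

**Roadmap.** Section 2 contains the statements and Section 3 the main arguments. Section 4 applies them to testing and estimation, and Section 5 lists what remains open. Auxiliary proofs are in Appendices A and B.

**Notation.** Limits are taken as $n\to\infty$ with $p$ fixed, and $c,C$ are positive absolute constants. We write $\|\cdot\|$ for the operator norm, $\kappa(\cdot)$ for the condition number, $\circ$ for the entrywise product and $\bar\Phi=1-\Phi$. The letter $D$ denotes a positive diagonal matrix. The centred Gaussian law with *precision* matrix $\Omega$ is $P_\Omega$, and its density is $\varphi_\Omega$. For $\alpha\in(0,1)$ and $\beta=1-\alpha$, the affinity of two laws is $\mathrm{Aff}_\alpha(Q_0,Q_1)=\int dQ_0^\alpha\,dQ_1^\beta$.

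## 2 Main results

### 2.1 Large deviations of normal scores

By Cramér's theorem and contraction, $\widehat R^G$ satisfies a large deviation principle with rate

$$\mathcal I_\Sigma(\Gamma)=\min_D \mathrm{KL}\big(N(0,\Gamma)\,\|\,P_{D\Sigma^{-1}D}\big).$$

For positive definite $\Gamma$ and $D=\mathrm{Diag}(d)$, the objective is $\frac12d^\top(\Sigma^{-1}\circ\Gamma)d-\sum_j\log d_j$ plus a constant. It is strictly convex, and the minimizing matrix $\Omega=D\Sigma^{-1}D$ is characterized by

$$\mathrm{diag}(\Gamma\Omega)=\mathbf 1. \tag{3}$$

We measure the distance from $\Sigma$ to $\Gamma$ by $\varepsilon(\Sigma,\Gamma)=\|\Gamma^{1/2}\Omega\Gamma^{1/2}-I\|$.

For any law $\mu$ with continuous margins, let $\mathcal S(\mu)$ be the correlation matrix of the transformed vector in (1). By Lemma 3.1, $\widehat\Sigma^{\rm NS}$ satisfies a large deviation principle with rate

$$\mathcal J_\Sigma(\Gamma)=\inf\{\mathrm{KL}(\mu\,\|\,N(0,\Sigma)):\mathcal S(\mu)=\Gamma\}.$$

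Restricting to Gaussian $\mu$ gives $\mathcal J_\Sigma\le\mathcal I_\Sigma$.

**Theorem 2.1 (Exact oracle rate).** *Let $\Sigma,\Gamma$ be positive definite correlation matrices with $\varepsilon(\Sigma,\Gamma)\le1/(4\kappa(\Gamma))$. Then $\mathcal J_\Sigma(\Gamma)=\mathcal I_\Sigma(\Gamma)$. Moreover, with $A=\Omega-\Gamma^{-1}$, every correlation matrix $H$ satisfies*

$$\mathcal J_\Sigma(H)\ge\mathcal I_\Sigma(\Gamma)+\tfrac12\mathrm{tr}(AH). \tag{4}$$

**Corollary 2.2.** *The functions $\mathcal J_\Sigma$ and $\mathcal I_\Sigma$ coincide near $\Sigma$. In every dimension, $\mathcal J_\Sigma(\Gamma)=\mathcal I_\Sigma(\Gamma)$ whenever $\|\Sigma-I\|\le1/12$ and $\|\Gamma-I\|\le1/12$.*

**Proposition 2.3 (Near-optimality of the radius).** *For every $p\ge2$ there are pairs with $\kappa=\kappa(\Gamma)$ arbitrarily large, $\varepsilon(\Sigma,\Gamma)\le C(\log\kappa)^2/\kappa$, and $\mathcal J_\Sigma(\Gamma)<\frac12\mathcal I_\Sigma(\Gamma)$.*

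### 2.2 Least favourable margins

Fix positive definite correlation matrices $\Sigma_0,\Sigma_1$. Let $a_n$ be the $\alpha$-affinity between the two laws of the $n\times p$ array of ranks, and put

$$\mathcal E^{\rm rk}_\alpha=\liminf_n\Big(-\frac1n\log a_n\Big),\qquad \mathcal E^G_\alpha=-\log\max_D\mathrm{Aff}_\alpha\big(N(0,\Sigma_0),N(0,D\Sigma_1D)\big).$$

The second quantity is the corresponding exponent of the oracle (Lemma 3.3).

Let $Q_0,Q_1$ be any laws satisfying (1) with $\Sigma_0,\Sigma_1$. Passing to a statistic can only increase an affinity, so

$$\mathrm{Aff}_\alpha(Q_0,Q_1)^n\le a_n. \tag{5}$$

Hence $\mathcal E^{\rm rk}_\alpha\le\mathcal E^G_\alpha$. If equality holds, the lower limit is a limit, and normal margins maximize $\mathrm{Aff}_\alpha(Q_0,Q_1)$ among all continuous margins.

**Definition 2.4 (Balanced pair).** Let $\Omega_i=D_i\Sigma_i^{-1}D_i$ for $i=0,1$, and set

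$$\Gamma=(\alpha\Omega_0+\beta\Omega_1)^{-1},\qquad\Delta=\Omega_1-\Omega_0.$$

The pair is *balanced* if $\Gamma$ is a correlation matrix and $\mathrm{diag}(\Gamma\Delta)=0$. Its *gap* is $\varepsilon=\|\Gamma^{1/2}\Delta\Gamma^{1/2}\|$.

A balanced pair always exists (Lemma 3.3). Since

$$\Gamma\Omega_0=I-\beta\Gamma\Delta,\qquad\Gamma\Omega_1=I+\alpha\Gamma\Delta, \tag{6}$$

both of its members satisfy (3).

**Theorem 2.5 (Principal-minor criterion).** *If some balanced pair has all principal minors of $\Omega_0^{-1}\Omega_1$ nonnegative, then*

$$\mathcal E^{\rm rk}_\alpha=\mathcal E^G_\alpha=-\log\mathrm{Aff}_\alpha(P_{\Omega_0},P_{\Omega_1}).$$

**Corollary 2.6.** *The criterion holds in each of the following cases:*

- *(a) $\kappa(\Sigma_0)\le2$ and $\kappa(\Sigma_1)\le2$;*
- *(b) both matrices are circulant, or $\Sigma_0=I$, or $p=2$;*
- *(c) some balanced pair has $\varepsilon\le\kappa(\Gamma)^{-1/2}$;*
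- *(d) $p=3$ and some balanced pair has $\varepsilon\le\frac12\kappa(\Gamma)^{-1/4}$.*

Cases (a) and (b) hold for all $\alpha$. When $\Sigma_0=I$, the optimality of normal margins also follows from Lieb (1990).

### 2.3 Failure in dimension three

For $0<t\le1$ and $\xi=(\xi_0,\xi_1,\xi_2)$, define

$$L\xi=(\xi_0-t\xi_1+t^2\xi_2,\ \ \xi_0,\ \ \xi_0+t\xi_1+t^2\xi_2).$$

For standard normal $\xi$, these are three nearby values of a random quadratic.

**Theorem 2.7 (Unbounded loss).** *Let $b\ge8$, $0<t\le c/b$ and $\xi\sim N(0,I_3)$. Let $\Sigma_0$ and $\Sigma_1$ be the correlation matrices of $L\xi$ and $L(\xi_0,\xi_1+b\xi_0,\xi_2)$. Then*

$$\mathcal E^G_{1/2}\ge\tfrac14\log(b/8).$$

*However, there are laws $Q_0,Q_1$ satisfying (1) with these matrices such that, for all $\alpha$,*

$$\mathcal E^{\rm rk}_\alpha\le-\log\mathrm{Aff}_\alpha(Q_0,Q_1)\le C(bt)^{2/3}.$$

With $b=t^{-1/2}$ and $t\to0$, the first exponent tends to infinity and the second to zero.

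**Proposition 2.8 (Sharpness of the radius $\kappa^{-1/4}$).** *For $p=3$ and $\alpha=1/2$ there are balanced pairs with $\kappa(\Gamma)$ arbitrarily large, $\varepsilon\le C\kappa(\Gamma)^{-1/4}$, and $\mathcal E^{\rm rk}_{1/2}<\mathcal E^G_{1/2}$.*

Both examples extend to $p>3$ by appending independent coordinates.

## 3 Proofs of the main results

### 3.1 Large deviation preliminaries

The following three lemmas are routine and are proved in Appendix A. By the empirical copula we mean the empirical law of the rank vectors divided by $n+1$. It lies in the weakly compact space of laws on $[0,1]^p$.

**Lemma 3.1.** *The matrix $\widehat\Sigma^{\rm NS}$ and the empirical copula satisfy large deviation principles with lower semicontinuous rates $\mathcal J_\Sigma$ and*

$$\mathcal K_\Sigma(\pi)=\inf\{\mathrm{KL}(\mu\,\|\,N(0,\Sigma)):\mu\text{ has copula }\pi\}.$$

Rescaling preserves copulas, so in both rates we may replace $N(0,\Sigma)$ by any $P_{D\Sigma^{-1}D}$.

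**Lemma 3.2.** *Suppose a statistic with values in a compact metric space satisfies large deviation upper bounds with lower semicontinuous rates $K_0,K_1$ under two hypotheses. Then the $\alpha$-affinity of its two laws is at most $\exp\{-n\inf(\alpha K_0+\beta K_1)+o(n)\}$.*

**Lemma 3.3.** *A balanced pair exists. Also $\inf(\alpha\mathcal I_{\Sigma_0}+\beta\mathcal I_{\Sigma_1})\ge\mathcal E^G_\alpha$, and the two laws of $\widehat R^G$ have affinity $\exp\{-n\mathcal E^G_\alpha+o(n)\}$.*

### 3.2 Proof of Theorem 2.1

We use two published inequalities. The first is Talagrand's (1996) inequality for the quadratic Wasserstein distance:

$$W_2^2(\mu,N(0,\Gamma))\le2\lambda_{\max}(\Gamma)\,\mathrm{KL}(\mu\,\|\,N(0,\Gamma)). \tag{7}$$

The second is the entropy form of the geometric Brascamp–Lieb inequality (Carlen & Cordero-Erausquin, 2009; Lehec, 2013). Let $G$ be standard normal in $\mathbb R^p$, and let $\Pi_j$ be orthogonal projections with $\sum_jc_j\Pi_j\preceq aI$, where $c_j\ge0$. Then every random vector $\xi$ satisfies

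$$\sum_jc_j\,\mathrm{KL}(\Pi_j\xi\,\|\,\Pi_jG)\le a\,\mathrm{KL}(\xi\,\|\,G). \tag{8}$$

The usual statement assumes $\sum_jc_j\Pi_j=aI$. Adding rank-one projections reduces our case to that one.

Write $\varepsilon=\varepsilon(\Sigma,\Gamma)$, and let $\kappa,\lambda_{\min},\lambda_{\max}$ refer to $\Gamma$. Then

$$1\le\lambda_{\max}\le\kappa,\qquad\|A\|\le\varepsilon/\lambda_{\min},\qquad\|A\Gamma A\|\le\varepsilon^2/\lambda_{\min},$$

and $\mathrm{diag}(\Gamma A)=0$ by (3).

Let $X\sim\mu$ with $\mathrm{KL}(\mu\|P_\Omega)<\infty$. Then $X$ has finite second moments and $k=\mathrm{KL}(\mu\|N(0,\Gamma))$ is finite. Since $\mathrm{tr}(\Gamma A)=0$,

$$\mathrm{KL}(\mu\,\|\,P_\Omega)=k+\mathcal I_\Sigma(\Gamma)+\tfrac12\mathbb E\,X^\top AX.$$

Let $E_j=\Phi^{-1}F_j(X_j)-X_j$, where $F_j$ is the $j$th margin of $\mu$. Then $\mathcal S(\mu)=\mathbb E(X+E)(X+E)^\top$, so (4) follows once we show

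$$\mathbb E\,E^\top AX+\tfrac12\mathbb E\,E^\top AE\le k. \tag{9}$$

*Quadratic term.* The monotone coupling is optimal in each coordinate. By (7),

$$\mathbb E\|E\|_2^2=\sum_jW_2^2(\mu_j,N(0,1))\le W_2^2(\mu,N(0,\Gamma))\le2\lambda_{\max}k.$$

Thus $\frac12\mathbb E\,E^\top AE\le\varepsilon\kappa k$.

*Cross term.* Put $V_j=(AX)_j$ and $s_j^2=(A\Gamma A)_{jj}$. Indices with $s_j=0$ contribute nothing and are omitted. Under $N(0,\Gamma)$, the variable $V_j$ is $N(0,s_j^2)$ and independent of $X_j$, because $(\Gamma A)_{jj}=0$.

Let $k_j$ be the divergence of the law of $(X_j,V_j)$ under $\mu$ from its law under $N(0,\Gamma)$. A law with mean $m$ has divergence at least $m^2/(2s^2)$ from $N(0,s^2)$. The chain rule therefore gives

$$\mathbb E\big[\mathbb E(V_j\mid X_j)^2\big]\le2s_j^2k_j.$$

Set $\xi=\Gamma^{-1/2}X$. Then $X_j=u_j^\top\xi$ and $V_j=v_j^\top\xi$, where $u_j=\Gamma^{1/2}e_j$ and $v_j=\Gamma^{1/2}Ae_j$ are orthogonal with lengths $1$ and $s_j$. The projections $\Pi_j$ onto their spans satisfy

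$$\sum_js_j^2\Pi_j=\sum_js_j^2u_ju_j^\top+\Gamma^{1/2}A^2\Gamma^{1/2}\preceq\frac{\varepsilon^2}{\lambda_{\min}}(\lambda_{\max}+1)I\preceq2\varepsilon^2\kappa I.$$

By (8), $\sum_js_j^2k_j\le2\varepsilon^2\kappa k$. Since $E_j$ is a function of $X_j$, the Cauchy–Schwarz inequality yields

$$\mathbb E\,E^\top AX=\sum_j\mathbb E\big[E_j\,\mathbb E(V_j\mid X_j)\big]\le(2\lambda_{\max}k)^{1/2}(4\varepsilon^2\kappa k)^{1/2}\le\sqrt8\,\varepsilon\kappa k.$$

As $(1+\sqrt8)\varepsilon\kappa\le1$, this proves (9) and hence (4). Taking $H=\Gamma$ gives $\mathcal J_\Sigma(\Gamma)\ge\mathcal I_\Sigma(\Gamma)$. ∎

### 3.3 Proof of Theorem 2.5

*A determinant inequality.* Put $B_0=\alpha\Gamma\Omega_0$ and $B_1=\beta\Gamma\Omega_1$. Then $B_0+B_1=I$, and $B_1$ has constant diagonal $\beta$ by (6). Expanding by columns,

$$\det\{B_0\,\mathrm{Diag}(s)+B_1\,\mathrm{Diag}(r)\}=\sum_{J\subset\{1,\dots,p\}}w_J\prod_{j\notin J}s_j\prod_{j\in J}r_j,$$

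where $w_J=\det B_0\cdot\det[(B_0^{-1}B_1)_{JJ}]$. By hypothesis, $w_J\ge0$.

Evaluating at $s=r=\mathbf 1$ gives $\sum_Jw_J=1$. Differentiating there in $r_j$ gives $\sum_{J\ni j}w_J=\beta$. The weighted arithmetic–geometric mean inequality now gives, for positive $s$ and $r$,

$$\det\{B_0\,\mathrm{Diag}(s)+B_1\,\mathrm{Diag}(r)\}\ge\prod_js_j^\alpha r_j^\beta>0. \tag{10}$$

*Reduction to an integral.* Let $\mu_0,\mu_1$ have the same copula and finite divergences from $P_{\Omega_0},P_{\Omega_1}$. Let $S,T:(0,1)^p\to\mathbb R^p$ be their coordinatewise quantile maps. The margins have densities, so each $S_j$ and $T_j$ is strictly increasing, with a finite positive derivative almost everywhere. Define

$$g_0(u)=\varphi_{\Omega_0}(S(u))\prod_jS_j'(u_j),\qquad g_1(u)=\varphi_{\Omega_1}(T(u))\prod_jT_j'(u_j).$$

If $q$ is the density of the common copula, then $\mathrm{KL}(\mu_i\|P_{\Omega_i})=\int q\log(q/g_i)$. By Jensen's inequality,

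$$\alpha\,\mathrm{KL}(\mu_0\|P_{\Omega_0})+\beta\,\mathrm{KL}(\mu_1\|P_{\Omega_1})\ge-\log\int g_0^\alpha g_1^\beta. \tag{11}$$

*Transport.* Let $W(u)=B_0S(u)+B_1T(u)$. For any $u,u'$,

$$W(u)-W(u')=\{B_0\,\mathrm{Diag}(s)+B_1\,\mathrm{Diag}(r)\}(u-u'),$$

where $s_j,r_j>0$ are the difference quotients of $S_j,T_j$, taken to be $1$ when $u_j=u_j'$. By (10), $W$ is injective. Also by (10), at almost every point $W$ is differentiable with Jacobian at least $\prod_j(S_j')^\alpha(T_j')^\beta$.

For $w=B_0x+B_1y$ we have $\alpha\Omega_0(x-w)+\beta\Omega_1(y-w)=0$. Expanding around $w$ therefore gives

$$\alpha x^\top\Omega_0x+\beta y^\top\Omega_1y\ge w^\top(\alpha\Omega_0+\beta\Omega_1)w.$$

Equivalently, $\varphi_{\Omega_0}(x)^\alpha\varphi_{\Omega_1}(y)^\beta\le(\varphi_{\Omega_0}^\alpha\varphi_{\Omega_1}^\beta)(w)$.

The change-of-variables formula holds for an injective map on a measurable set at each point of which it is differentiable (Fremlin, 2001, Theorem 263D). Hence

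$$\int g_0^\alpha g_1^\beta\le\int(\varphi_{\Omega_0}^\alpha\varphi_{\Omega_1}^\beta)(W(u))\det\nabla W(u)\,du\le\mathrm{Aff}_\alpha(P_{\Omega_0},P_{\Omega_1}).$$

The empirical copula is a function of the ranks. Combining the last display with (11) and Lemmas 3.1 and 3.2, we obtain

$$\mathcal E^{\rm rk}_\alpha\ge-\log\mathrm{Aff}_\alpha(P_{\Omega_0},P_{\Omega_1})\ge\mathcal E^G_\alpha.$$

The reverse inequality follows from (5). ∎

### 3.4 Proof of Corollary 2.6

Case (a) is proved in Appendix B. For the others, let $M=\Gamma\Delta$. By (6), $w_J$ is a positive multiple of $\det(I+M\,\mathrm{Diag}(\tau))$, where $\tau_j=\alpha$ on $J$ and $\tau_j=-\beta$ off $J$.

(b) Suppose both matrices are circulant, and take $\Omega_0=\Sigma_0^{-1}$ and $\Omega_1=d\,\Sigma_1^{-1}$. Then $M$ has a constant diagonal, which changes sign as $d$ runs over $(0,\infty)$. Scalar rescalings therefore give a balanced pair. Its members commute, so $\Omega_0^{-1}\Omega_1$ is positive definite.

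If $\Sigma_0=I$, then $\Omega_0$ is diagonal and the minors are positive.

If $p=2$, only singletons $J$ need checking, and these give $1+\alpha\beta M_{12}M_{21}$. This is positive because $M$ has zero diagonal and real eigenvalues.

(c) Here $\|M\|\le\kappa(\Gamma)^{1/2}\varepsilon\le1$, so $\|M\,\mathrm{Diag}(\tau)\|<1$.

(d) Write $M_{jl}=u_j^\top Ku_l^*$, where $K=\Gamma^{1/2}\Delta\Gamma^{1/2}$, $u_j=\Gamma^{1/2}e_j$ and $u_l^*=\Gamma^{-1/2}e_l$. Since $M_{22}=0$,

$$|M_{12}|\le\varepsilon\,\mathrm{dist}(u_1,\mathbb Ru_2)\,\|u_2^*\|_2,\qquad|M_{21}|\le\varepsilon\,\|u_2\|_2\,\mathrm{dist}(u_1^*,\mathbb Ru_2^*).$$

The product of these bounds is $\varepsilon^2$ times the areas spanned by $(u_1,u_2)$ and by $(u_1^*,u_2^*)$. The squared areas are the leading $2\times2$ minors of $\Gamma$ and $\Gamma^{-1}$, namely $(\Gamma^{-1})_{33}\det\Gamma$ and $1/\det\Gamma$. Thus $|M_{12}M_{21}|\le\varepsilon^2\kappa(\Gamma)^{1/2}\le1/4$, and the same holds for the other two pairs. Since $|\det M|\le\varepsilon^3\le1/8$,

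$$\det(I+M\,\mathrm{Diag}(\tau))=1-\sum_{j<l}M_{jl}M_{lj}\tau_j\tau_l+\tau_1\tau_2\tau_3\det M\ge\tfrac18.\qquad∎$$

### 3.5 Proofs of the counterexamples

Label the three coordinates of $L\xi$ by $-,0,+$. Every positive diagonal matrix can be written as $D=\mathrm{Diag}(d-tg+t^2f,\ d,\ d+tg+t^2f)$ with $d>0$. Direct multiplication gives

$$G:=L^{-1}DL=\begin{pmatrix}d&0&0\\ g&d+t^2f&t^2g\\ f&g&d+t^2f\end{pmatrix}. \tag{12}$$

So a rescaling that adds $g\xi_0$ to $\xi_1$ must also add $g\xi_1$ to $\xi_2$. Nonlinear margins can avoid this side effect.

**Proof of Theorem 2.7.** *Normal margins.* Let $U\xi=(\xi_0,\xi_1+b\xi_0,\xi_2)$. The $1/2$-affinity of $DL\xi$ and $LU\xi$ is

$$a=\prod_{i=1}^3\Big(\frac{2\sigma_i}{1+\sigma_i^2}\Big)^{1/2},$$

where the $\sigma_i$ are the singular values of $U^{-1}G$. Each factor is at most one, so every $\sigma_i$ lies in $[1/\Lambda,\Lambda]$ with $\Lambda=2/a^2$.

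The first row of $U^{-1}G$ is $(d,0,0)$, so $d\ge1/\Lambda$. Both $g-bd$ and $g$ are entries of $U^{-1}G$, so $bd\le2\Lambda$. Hence $b\le2\Lambda^2=8/a^4$ for every $D$, which is the first claim.

*Staircase margins.* Let $w=(t/b^2)^{1/3}$, so that $t<w<1$ and $bw<1$. Define a continuous function $h$ as follows. For each integer $k$, it rises linearly from $bkw$ to $b(k+1)w$ on the ramp $[kw,kw+t]$, and is constant on $[kw+t,(k+1)w]$. Then $|h(x)-bx|\le bw$ and $0\le th'\le bw<1$. Therefore

$$T(x_-,x_0,x_+)=(x_--th(x_-),\ x_0,\ x_++th(x_+))$$

is strictly increasing in each coordinate. Let $Q_0$ be the law of $T(L\xi)$ and $Q_1$ that of $LU\xi$. They satisfy (1) with $\Sigma_0$ and $\Sigma_1$.

Let $Q'$ be the law of $L(\xi_0,\xi_1+h(\xi_0),\xi_2)$. This vector equals $T(L\xi)$ unless $\xi_0$ lies within $t|\xi_1|+t^2|\xi_2|$ of a ramp. The density of $\xi_0$ modulo $w$ is at most $C/w$, so this exception has probability at most $Ct/w$. Thus

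$$1-\mathrm{Aff}_{1/2}(Q_0,Q')\le\mathrm{TV}(Q_0,Q')\le Ct/w.$$

Conditioning on $\xi_0$ gives

$$1-\mathrm{Aff}_{1/2}(Q',Q_1)=1-\mathbb E\,e^{-(h(\xi_0)-b\xi_0)^2/8}\le b^2w^2/8.$$

Now $t/w=b^2w^2=(bt)^{2/3}$, and $(1-\mathrm{Aff}_{1/2})^{1/2}$ is a metric. Hence $1-\mathrm{Aff}_{1/2}(Q_0,Q_1)\le C(bt)^{2/3}$.

Finally, $1-\mathrm{Aff}_\alpha$ is nonnegative and concave in $\alpha$, so it is at most twice its value at $1/2$. Taking logarithms and using (5) completes the proof. ∎

**Proof of Proposition 2.8.** Let $b=mt$, where $m$ is a large absolute constant, and let $t\to0$. Let $K$ be the symmetric matrix indexed by $0,1,2$ with $K_{01}=(1+t^2)b$, $K_{12}=-b$, $K_{02}=0$ and zero diagonal. Put

$$\Omega_0=L^{-\top}(I-K)L^{-1},\qquad\Omega_1=L^{-\top}(I+K)L^{-1}.$$

By (12), $\mathrm{tr}(KG)=0$ for every $D$, so $LKL^{-1}$ has zero diagonal. The pair is therefore balanced after the common rescaling that turns $LL^\top$ into a correlation matrix $\Gamma$. We have $\kappa(\Gamma)\asymp t^{-4}$ and $\varepsilon=2\|K\|\le Cmt$.

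*This pair is optimal among normal margins.* Consider

$$\Psi(d,g,f)=-\log\mathrm{Aff}_{1/2}(P_{I-K},P_{G^\top(I+K)G}).$$

Balance makes $(1,0,0)$ a critical point, and $\Psi(1,0,0)\to0$. At a global minimizer we therefore have $G^\top G\to I$. By (12), this forces $(d,g,f)\to(1,0,0)$.

The function $\Psi$ is smooth jointly in $(d,g,f,t)$. At $t=0$, its quadratic part at $(1,0,0)$ is a positive multiple of $\|G+G^\top-2I\|_F^2$, which is positive definite in $(d-1,g,f)$. So for small $t$, $\Psi$ is strictly convex on a fixed neighbourhood of $(1,0,0)$, and that point is the global minimizer. Write $a=e^{-\mathcal E^G_{1/2}}$ for the affinity there.

*Better margins.* Let $x_*=1/t$. Let $T$ fix the middle coordinate and act on the outer ones by $T_-$ and $T_+$. Both are the identity below $x_*$, and

$$T_-(x)=x+2t\quad(x\ge x_*+t),\qquad T_+(x)=x-2t\quad(x\ge x_*+3t).$$

Linear interpolation makes them strictly increasing.

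Let $z=L\xi$ and $v=(0,1,0)$. If both $z_\pm\le x_*$, then $T$ fixes $z$. If both $z_\pm\ge x_*+2t$, then $T$ translates $L(\xi+v)$ to $L(\xi-v)$. Moreover,

$$\{\varphi_{I-K}(\xi+v)\,\varphi_{I+K}(\xi-v)\}^{1/2}=a\,\varphi_I(\xi)\,e^{\xi^\top Kv-1/2}.$$

Keeping only these two regions, the affinity between the image of $P_{\Omega_0}$ under $T$ and $P_{\Omega_1}$ is at least

$$a\Big\{1-\mathbb P(\max z_\pm>x_*)+\mathbb E\big[e^{(1+t^2)b\xi_0-b\xi_2-1/2};\ \min z_\pm\ge x_*+2t\big]\Big\},$$

where $\xi$ is standard normal.

Since $\mathrm{Var}\,z_\pm\le1+2t^2$, the probability is at most $2\bar\Phi(x_*-t)\le C\bar\Phi(x_*)$. The event $\{\xi_0\ge x_*+4t,\ |\xi_1|\le1,\ |\xi_2|\le1\}$ has probability at least $c\bar\Phi(x_*)$. On it, $\min z_\pm\ge x_*+2t$ and the exponential is at least $e^{m-2}$. Choose $m$ with $ce^{m-2}>C$. The affinity then exceeds $a$, and (5) gives $\mathcal E^{\rm rk}_{1/2}<\mathcal E^G_{1/2}$. ∎

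## 4 Applications

### 4.1 Tests with optimal error exponents

Consider testing $\Sigma_0$ against $\Sigma_1$ with unknown margins. For a balanced pair, put

$$\iota_i=\mathcal I_{\Sigma_i}(\Gamma)=\mathrm{KL}(N(0,\Gamma)\,\|\,P_{\Omega_i}).$$

The point $(\iota_0,\iota_1)$ lies on the optimal trade-off curve of error exponents for the simple hypotheses $P_{\Omega_0}$ and $P_{\Omega_1}$ (Dembo & Zeitouni, 1998, Section 3.4). No test can improve both exponents, even if it knows those two laws.

**Corollary 4.1.** *If $\varepsilon\le1/(4\kappa(\Gamma))$, the test that rejects when $\mathrm{tr}(\Delta\widehat\Sigma^{\rm NS})\le0$ has error probabilities at most $e^{-n\iota_0+o(n)}$ and $e^{-n\iota_1+o(n)}$, for all margins. Under the hypothesis of Theorem 2.5, a rank likelihood ratio test satisfies the same bounds.*

*Proof.* For the first claim, apply (4) with $A=-\beta\Delta$ and with $A=\alpha\Delta$, and use Lemma 3.1.

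For the second, $\varphi_{\Omega_0}^\alpha\varphi_{\Omega_1}^\beta$ is proportional to the density of $N(0,\Gamma)$, so Theorem 2.5 gives $\mathcal E^{\rm rk}_\alpha=\alpha\iota_0+\beta\iota_1$. Reject when the rank likelihood ratio exceeds $e^{ns}$, where $s=\iota_0-\iota_1$. By Markov's inequality the errors are at most $e^{-n\beta s}a_n$ and $e^{n\alpha s}a_n$. ∎

### 4.2 Limits for all procedures

In Theorem 2.7 the two correlations with the middle coordinate are equal under $\Sigma_0$ and unequal under $\Sigma_1$. The example thus belongs to the familiar problem of comparing dependent correlations. Because $Q_0$ and $Q_1$ are laws of the observations themselves, the obstruction is not confined to rank methods.

**Corollary 4.2.** *Every test between the laws $Q_0,Q_1$ of Theorem 2.7 has total error at least $\frac12\exp\{-Cn(bt)^{2/3}\}$. For $p\ge3$, no correlation-matrix estimator satisfies the large deviation upper bound with rate $\mathcal I_\Sigma$ for all $\Sigma$ and all continuous margins.*

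*Proof.* The total error of a test is at least $\frac12\mathrm{Aff}_{1/2}(Q_0,Q_1)^{2n}$. An estimator with the stated property would give $-\log\mathrm{Aff}_{1/2}(Q_0,Q_1)\ge\mathcal E^G_{1/2}$ by Lemmas 3.2 and 3.3. This contradicts Theorem 2.7 when $b>8$ and $t$ is small. ∎

## 5 Discussion

The results describe three ranges of separation. Up to relative distance of order $1/\kappa$, normal scores have exactly the oracle's exponents. Up to a larger radius, the ranks keep those exponents although normal scores may not. Beyond that radius, the unknown margins can themselves cause a loss.

The second radius is infinite for $p=2$ and has order $\kappa^{-1/4}$ for $p=3$. For $p\ge4$ we have only placed it between $\kappa^{-1/2}$ and $C\kappa^{-1/4}$. We also do not know whether the factor $\log^2\kappa$ in Proposition 2.3 is needed. Finally, the radii in Theorem 2.1 and Corollary 2.6(c) are free of $p$, but we have not controlled the $o(n)$ terms when $p$ grows with $n$.

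## A Proofs for Section 3.1

**Proof of Lemma 3.1.** Suppose that empirical laws of tie-free samples of growing size converge weakly to a law $\mu$ with continuous margins. The marginal distribution functions then converge uniformly, so the empirical copulas converge to the copula of $\mu$. The empirical laws of the normalized score vectors converge as well. Their coordinates have second moment one, as do those of the limit, so products of coordinates are uniformly integrable. Hence $\widehat\Sigma^{\rm NS}\to\mathcal S(\mu)$.

The same argument shows that the copula and $\mathcal S$ are continuous on the set of laws with continuous margins. Sublevel sets of the divergence are weakly compact, so both rate functions have compact sublevel sets.

Let $F$ be closed, and let $a$ be smaller than the infimum of the rate over $F$. The compact set $\{\mu:\mathrm{KL}(\mu\|N(0,\Sigma))\le a\}$ has a neighbourhood that, for large $n$, contains no empirical law whose statistic lies in $F$. Otherwise a convergent subsequence would contradict the first paragraph. Sanov's theorem bounds the probability of leaving this neighbourhood by $e^{-na+o(n)}$.

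Conversely, let $\mu$ have finite divergence, with its copula or $\mathcal S(\mu)$ in a given open set. By the first paragraph, for large $n$ every tie-free empirical law in some neighbourhood of $\mu$ has its statistic in that set. Sanov's lower bound applies. ∎

**Proof of Lemma 3.2.** Let $a<\inf(\alpha K_0+\beta K_1)$. By lower semicontinuity and compactness, finitely many closed sets $F$ with $\alpha\inf_FK_0+\beta\inf_FK_1>a$ cover the space. By Hölder's inequality, the affinity is at most $\sum_F\mathbb P_0(F)^\alpha\mathbb P_1(F)^\beta\le e^{-na+o(n)}$. ∎

**Proof of Lemma 3.3.** Take $\Omega_0=\Sigma_0^{-1}$ and $\Omega_1=D\Sigma_1^{-1}D$. Then

$$2\log\mathrm{Aff}_\alpha(P_{\Omega_0},P_{\Omega_1})=\alpha\log\det\Omega_0+\beta\log\det\Omega_1+\log\det\Gamma.$$

The affinity is at most that of any single coordinate, so it tends to zero when some $|\log d_j|\to\infty$. A maximizer therefore exists. The derivative of the log-affinity in $\log d_j$ is $-\alpha\beta(\Gamma\Delta)_{jj}$, which must vanish at the maximizer. A common diagonal rescaling then makes $\Gamma$ a correlation matrix.

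Jensen's inequality gives $\alpha\,\mathrm{KL}(\mu\|Q_0)+\beta\,\mathrm{KL}(\mu\|Q_1)\ge-\log\mathrm{Aff}_\alpha(Q_0,Q_1)$ for any three laws. This proves the stated inequality, and Lemma 3.2 turns it into the upper bound on the oracle's affinity. The lower bound follows as in (5), because $\widehat R^G$ is invariant under rescaling. ∎

## B Remaining proofs for Section 2

**Proof of Corollary 2.2.** As $\Gamma\to\Sigma$ we have $\mathcal I_\Sigma(\Gamma)\to0$, which forces $\varepsilon(\Sigma,\Gamma)\to0$. This gives the first claim.

For the second, let $H=\Sigma^{-1}\circ\Gamma$, so that (3) reads $d_j(Hd)_j=1$. Bounding $1/x$ on $[11/12,13/12]$ by its tangent at $1$ and by its chord gives $1\le H_{jj}\le144/143$. Also $\|\Sigma^{-1}-\frac{144}{143}I\|\le\frac{12}{143}$, so Cauchy–Schwarz gives $\sum_{l\ne j}|H_{jl}|\le1/143$.

Evaluating (3) at the largest and smallest $d_j$ yields $d_{\max}^2\le143/142$ and $d_{\min}d_{\max}\ge143/145$. Thus $0.96\le d_j^2\le1.01$. The spectrum of $\Gamma^{1/2}\Omega\Gamma^{1/2}$ therefore lies in $[0.96\cdot\frac{11}{13},\,1.01\cdot\frac{13}{11}]$, and

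$$\varepsilon(\Sigma,\Gamma)\le\tfrac15<\tfrac{11}{52}\le\frac1{4\kappa(\Gamma)}.\qquad∎$$

**Proof of Proposition 2.3.** By appending independent coordinates, we may take $p=2$. Let $\Sigma_{12}=\rho=1-\eta$ and $\ell=\log(1/\eta)$. Put $\delta=m\eta^2\ell^3$, where $m$ is a large constant and $\eta\to0$. Define

$$\mu=(1-\delta)N(0,\Sigma)+\delta\nu,\qquad\nu=N\big((y,y),\sigma^2I\big),$$

with $\sigma^2=1-\rho^2$ and $y=2\sqrt{\log(1/\delta)}$. By convexity,

$$\mathrm{KL}(\mu\,\|\,N(0,\Sigma))\le\delta\Big\{\frac{y^2}{1+\rho}+\log\frac1\sigma\Big\}\le C\delta\ell. \tag{13}$$

Let $F$ be the common margin of $\mu$ and $T=\Phi^{-1}\circ F$. Then $1-\mathcal S(\mu)_{12}=\frac12\mathbb E_\mu\{T(X_1)-T(X_2)\}^2$. We bound the contributions of the two components.

By the Hermite expansion, the first contributes at least $\eta(1-\delta)\mathrm{Var}_{N(0,1)}T$. Under $\mu$, the variable $T(X_1)$ is standard normal. By Cauchy–Schwarz, deleting an event of probability $\delta$ removes at most a fraction $\sqrt{3\delta}$ of its second moment about any point. The first contribution is thus at least $\eta(1-\sqrt{3\delta})$.

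Next, $1-F(x)\ge\delta/2$ for $x\le y$, and $1-F(x)\le\delta/4$ for $x\ge y+\sigma$. With $\nu$-probability at least $c$, we therefore have

$$|T(X_1)-T(X_2)|\ge\bar\Phi^{-1}(\delta/4)-\bar\Phi^{-1}(\delta/2)\ge c\,\ell^{-1/2}.$$

So the second component contributes at least $c\delta/\ell$. Since $\eta\sqrt\delta=o(\delta/\ell)$, we obtain $\mathcal S(\mu)_{12}\le r:=\rho-c_1\delta/\ell$ for an absolute constant $c_1>0$.

Lower the weight of $\nu$ continuously until $\mathcal S(\mu)_{12}=r$. The bound (13) still holds, so for $\Gamma_{12}=r$ we have $\mathcal J_\Sigma(\Gamma)\le Cm\eta^2\ell^4$. On the other hand, (3) gives

$$\varepsilon(\Sigma,\Gamma)=\frac{\rho-r}{1-\rho r}\asymp m\eta\ell^2,\qquad\mathcal I_\Sigma(\Gamma)=-\tfrac12\log\{1-\varepsilon(\Sigma,\Gamma)^2\}\ge cm^2\eta^2\ell^4.$$

Since $\kappa(\Gamma)\sim2/\eta$, a large fixed $m$ proves the claim. ∎

**Proof of Corollary 2.6(a).** We use Kantorovich's inequality: a positive definite matrix with condition number $\kappa$ turns every vector through an angle of at most $\arcsin\frac{\kappa-1}{\kappa+1}$.

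Take a balanced pair and write $\alpha\Omega_0=D_0\Theta_0D_0$ and $\beta\Omega_1=D_1\Theta_1D_1$, where each $\Theta_i$ has spectrum in $[1,2]$. A common diagonal rescaling preserves both $\mathrm{diag}(\Gamma\Delta)$ and the principal minors. We may therefore drop the unit diagonal of $\Gamma$ and assume $D_0^2+D_1^2=I$. Then $\Gamma$ has spectrum in $[1/2,1]$.

Fix $i$, and put $H=\Gamma\circ\Theta_i$ and $d=\mathrm{diag}(D_i)$. By (6), $d_j(Hd)_j$ does not depend on $j$. Apply the angle bound to coordinate vectors. It shows that the off-diagonal part of each row of $\Gamma$ or $\Theta_i$ has length at most $8^{-1/2}$ times the diagonal entry. Hence $\sum_{l\ne j}|H_{jl}|\le H_{jj}/8$, while $1/2\le H_{jj}\le2$.

Comparing the largest and smallest $d_j$ gives

$$\tfrac7{16}d_{\max}^2\le2d_{\min}(d_{\min}+d_{\max}/8),$$

so $d_{\max}/d_{\min}<5/2$. Therefore $\kappa(D_0^{-1}D_1)<8$.

The matrix $N=\Theta_0^{-1}(D_0^{-1}D_1)\Theta_1$ thus turns every vector through less than $2\arcsin\frac13+\arcsin\frac79=\pi/2$. So $x^\top Nx>0$ for all $x\ne0$, and all principal minors of $N$ are positive. The same then holds for $\Omega_0^{-1}\Omega_1=(\alpha/\beta)D_0^{-1}ND_1$. ∎
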